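\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}

\title{Which Flows Admit a Separable Space-Time Kernel?\\ Rigidity, Bandwidth and Regularity for the Koopman Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the space-time Koopman operator $f(x,t)\mapsto f(\Phi_t(x),t)$ preserves the reproducing kernel Hilbert space of a finite sum of separable kernels. The factors may be adapted to the flow in any way. On a compact invariant set, no such kernel is universal unless the flow is trivial. For smooth time-dependent planar flows, a point-separating kernel on whose space the operator is invertible exists exactly when the flow maps commute. For steady Lipschitz flows a point-separating kernel always exists. The infimal norm of the Koopman generator compatible with interpolation at $N$ points is $2\pi\lfloor N/2\rfloor/p_*$, where $p_*$ is the infimum of the periods. We also characterize strict positive definiteness, and universality on forward-invariant sets. When two complete trajectories approach each other exponentially, a logarithmic integral determines exactly which moduli of continuity are possible, and every H\"older modulus is excluded.
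\end{abstract}

\begin{center}
\textbf{Keywords:} separable kernels, Koopman operator, operator-valued RKHS, band-limited observables
\end{center}

\subsection*{AMS Subject Classification (2020)}
Primary: 47B33, 46E22, 37C10 \\
Secondary: 30D15, 47D03, 57S20, 37M10

\section{Introduction}

Kernel models of space-time data are usually built by multiplying a spatial kernel by a temporal one, or by adding a few such products. Withanachchi \cite{W} uses operator-valued kernels of this kind to learn time-dependent vector fields, and combines the approach with kernel approximations of the operator
\begin{equation}\label{eq:K}
(\KK f)(x,t)=f(\Phi_t(x),t),
\end{equation}
where $\Phi_t$ is a flow. The spectral convergence theorem of \cite{W} assumes that $\KK$ is bounded on the reproducing kernel Hilbert space (RKHS).

For the Koopman operator of a single map, boundedness has been studied closely. It holds on Sobolev spaces for smooth diffeomorphisms \cite{Koehne}, it forces affine dynamics on Gaussian and related spaces \cite{Gonzalez,IIS}, and general criteria are given in \cite{Colbrook}. In \eqref{eq:K}, however, $t$ is both an argument of the observable and the duration of the flow. This raises a different question:
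\begin{quote}
\emph{For which flows is there a separable kernel whose RKHS is preserved by $\KK$, and how expressive can that kernel be?}
\end{quote}
We allow arbitrary continuous factors and any finite number of terms, so the obstructions below come from separability alone. We prove the following.

\begin{itemize}
\item \textbf{Rigidity for time-dependent flows:} on invariant sets, universality is impossible for nontrivial flows. Point separation forces the short-time flow maps to generate, on each orbit, the product of a vector group and a compact Lie group.
\item \textbf{Classification in the plane:} a point-separating kernel with $\KK$ invertible exists if and only if the flow maps commute.
\item \textbf{Sharp results for steady flows:} we find the exact cost of $N$-point interpolation, criteria for strict positive definiteness and universality, and the regularity threshold in the presence of exponential contraction.
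\item \textbf{Divergence of empirical operators:} on an invariant set with a nontrivial flow, the usual product kernels give approximations of $\KK$ whose norms tend to infinity.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and collects tools. Section~\ref{sec:main} treats time-dependent flows and Section~\ref{sec:steady} steady ones; each ends with a comparison with earlier work. Examples, applications and open questions follow in Sections~\ref{sec:ex}--\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Flows and Koopman Operators}

Let $v:\R^d\times[0,T]\to\R^d$ be bounded, continuous and $L$-Lipschitz in $x$. Write $v_t=v(\cdot,t)$, and let $\Phi_t$ be the flow with $\Phi_0=\id$. Throughout, $X\subset\R^d$ is nonempty and compact, $\Phi_t(X)\subset X$ for $t\in[0,T]$, and $\Omega=X\times[0,T]$. We call $X$ \emph{invariant} if $\Phi_t(X)=X$ for all $t$. For $\phi:X\to X$ put $U_\phi g=g\circ\phi$, and write $U_t=U_{\Phi_t}$. Smooth means $C^\infty$.

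The flow is \emph{steady} if $v$ does not depend on $t$. Then $\Phi_t$ is defined on $\R^d$ for all real $t$, and
\[
X_\infty=\bigcap_{t\ge0}\Phi_t(X)
\]
is the largest invariant subset of $X$. Equilibria do not count as periodic orbits. Let $p_*$ be the infimum of the least periods of the periodic orbits in $X$, with $p_*=\infty$ if there are none. Yorke's theorem \cite{Yorke} states that $p_*\ge2\pi/L$.

\subsection{Finitely Separable Kernels}

All kernels are continuous and positive semidefinite. Operator-valued kernels take values in $\mathcal L(\R^m)$ for a fixed $m\ge1$. We use standard facts about sums and products of kernels \cite{PR}.

\begin{definition}[Finitely Separable and Admissible Kernels]
A kernel $K$ on $\Omega$ is \emph{finitely separable} if
\[
K((x,t),(x',t'))=\sum_{j=1}^R k_j(t,t')\,S_j(x,x'),
\]
where the $S_j$ are operator-valued kernels and the $k_j$ are scalar kernels with $k_j(t,t)>0$ for all $t$. Its \emph{spatial kernel} is $S=\sum_jS_j$. Such a kernel is \emph{admissible} if $\KK\HH_K\subset\HH_K$, and \emph{reversible} if $\KK\HH_K=\HH_K$.
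\end{definition}

The finitely separable kernels include the separable kernels of \cite{W}. They also include its time-regularized kernels $K_0+\alpha k_x\,\partial_t\partial_{t'}k_t\,I_m$ when $K_0$ is separable and $k_t$ is smooth, stationary and nonconstant. By the closed graph theorem, admissibility makes $\KK$ bounded. If $\KK$ preserves an RKHS on $\R^d\times[0,T]$, it preserves its restriction to $\Omega$, so our obstructions apply on the whole space too.

A spatial kernel $S$ is called
\begin{itemize}
\item \emph{separating} if $\HH_S$ separates the points of $X$;
\item \emph{$N$-interpolating} if $\HH_S$ can match arbitrary values at any $N$ or fewer distinct points;
\item \emph{strictly positive definite} if it is $N$-interpolating for every $N$;
\item \emph{universal} if $\HH_S$ is dense in $C(X;\R^m)$.
\end{itemize}
For $\tau>1/2$, let $k^\tau$ be a fixed kernel on $[0,T]$ whose RKHS is $H^\tau(0,T)$ with an equivalent norm, for example a Mat\'ern kernel.

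The kernels we construct have the form $S(x,y)=\langle F_x,F_y\rangle I_m$, where $x\mapsto F_x$ is a continuous map into a real Hilbert space. The components of functions in $\HH_S$ are then the functions $x\mapsto\langle h,F_x\rangle$, with $h$ in the closed span of the $F_x$. If $F_x\mapsto F_{\phi(x)}$ extends to a bounded operator on that span, then $U_\phi$ acts on each component as its adjoint.

Let $\Gamma:\R^d\to\mathcal E$ be the feature map of the Gaussian kernel $e^{-|x-y|^2/2}$. It satisfies $\|\Gamma(x)\|=1$ and $\|\Gamma(x)-\Gamma(y)\|\le|x-y|$. Since the Fourier transform of a Gaussian has no zeros, every finite signed measure $\nu$ satisfies
\begin{equation}\label{eq:gauss}
\int\Gamma\,d\nu=0\quad\Longrightarrow\quad\nu=0.
\end{equation}

\subsection{Classical Results}

\begin{enumerate}
\item[(F1)] Let $F$ be entire of exponential type at most $\beta$, with $|F|\le M$ on $\R$. Then $|F'|\le\beta M$ on $\R$. If $F\not\equiv0$, then $\int_\R(1+t^2)^{-1}\log|F(t)|\,dt>-\infty$ \cite[Chapters 6 and 11]{Boas}.
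\item[(F2)] Let $(a_r)_{r\in\R}$ be a smooth family of diffeomorphisms of $\R^d$ with $a_0=\id$. Each orbit $O$ of the group it generates is a \emph{leaf}. This means that $O$ is a connected immersed submanifold, and that every continuous map from a locally connected space to $\R^d$ with values in $O$ is continuous for the manifold topology of $O$ \cite[Theorem 1]{Stefan}.
\item[(F3)] The isometry group of a connected, locally compact metric space is locally compact and second countable in the compact-open topology \cite[Chapter I, \S4]{KN}. A locally compact, second countable group acting continuously, faithfully and transitively on a connected manifold is a Lie group \cite[Chapter VI]{MZ}.
\item[(F4)] A path-connected subgroup of a Lie group is a connected immersed Lie subgroup \cite{Yamabe}. In particular, it is a leaf in the ambient group.
\item[(F5)] A connected Lie group whose Lie algebra has an $\mathrm{Ad}$-invariant inner product is the product of some $\R^n$ and a compact group \cite[\S7]{Milnor}.
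\end{enumerate}

\subsection{Band-Limited Windows}

We write $\hat\varphi(\xi)=\int\varphi(t)e^{-i\xi t}dt$. The next lemma adapts Ingham's infinite product \cite{Ingham} by moving its zeros off the real axis.

\begin{lemma}[Window]\label{lem:window}
Let $\eps>0$, and let $V:[0,\infty)\to[0,\infty)$ be nondecreasing with $\int_1^\infty V(s)s^{-2}ds<\infty$. There is a probability measure on $[-\eps,\eps]$ whose characteristic function $\chi$ has no real zeros and satisfies
\[
|\chi'(s)|\le3\eps|\chi(s)|,\qquad |\chi(s)|\le C(1+s^2)^{-1}e^{-V(|s|)}\qquad(s\in\R).
\]
Put $\|F\|_\chi=\|\chi F\|_{L^2(\R)}$. Suppose that $F(s)=\int\varphi(t)h(s+t)\,dt$, where $h:\R\to\mathcal E$ is bounded and continuous, $\varphi\in L^1$, and $\operatorname{supp}\hat\varphi\subset[-b,b]$. Then, for all $r\in\R$,
\begin{equation}\label{eq:shift}
\|F(\cdot+r)\|_\chi\le e^{3\eps|r|}\|F\|_\chi,\qquad
\|F(\cdot+r)-F\|_\chi\le(b+4\eps)|r|e^{3\eps|r|}\|F\|_\chi .
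\end{equation}
\end{lemma}

\begin{proof}
Consider the characteristic function
\[
\eta(u)=\frac1{2\sinh1}\int_{-1}^1e^{iu\xi-\xi}\,d\xi=\frac{\sin(u+i)}{(u+i)\sinh1}.
\]
For real $u$, both $|\sin(u+i)|$ and $|\cos(u+i)|$ lie in $[\sinh1,\cosh1]$. Hence $\eta\ne0$ and $|\eta'/\eta|\le\coth1+1<3$ on $\R$, and $|\eta(u)|\le1/e$ for $|u|\ge4$.

Let $\tilde V(s)=V(s)+\log(1+s^2)$ and $s_n=\inf\{s\ge1:\tilde V(s)\ge n\}$. Then
\[
\sum_{n\ge1}\frac1{s_n}=\int_1^\infty\lfloor\tilde V(s)\rfloor s^{-2}ds<\infty.
\]
Choose $n_0$ with $\sum_{n\ge n_0}4/s_n\le\eps$, and set $\chi(s)=\prod_{n\ge n_0}\eta(4s/s_n)$. The product converges locally uniformly in $\mathbb C$ and is the characteristic function of a probability measure on $[-\eps,\eps]$. It has no real zeros, and $|\chi'/\chi|\le3\eps$ on $\R$. For $|s|\ge1$, each factor with $n_0\le n\le\tilde V(|s|)$ has modulus at most $1/e$. Thus $|\chi(s)|\le e^{n_0-\tilde V(|s|)}$.

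The function $\chi F\in L^2$ has Fourier transform supported in $[-b-\eps,b+\eps]$. Plancherel's theorem gives
\[
\|F'\|_\chi\le\|(\chi F)'\|_{L^2}+\|\chi'F\|_{L^2}\le(b+4\eps)\|F\|_\chi.
\]
Since $|\chi(s-r)|\le e^{3\eps|r|}|\chi(s)|$, translation by $r$ increases $\|\cdot\|_\chi$ by at most the factor $e^{3\eps|r|}$. Both estimates follow, the second from $F(\cdot+r)-F=\int_0^rF'(\cdot+u)\,du$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Reduction to Norm Continuity}

Separability turns boundedness of the single operator $\KK$ into norm continuity of the family $U_t$.

\begin{theorem}[Reduction]\label{thm:red}
\leavevmode
\begin{enumerate}
\item[(a)] If $K$ is admissible, each $U_t$ is bounded on $\HH_S$, and $t\mapsto U_t$ is continuous in operator norm. If $K$ is reversible, each $U_t$ is onto. For a steady flow, $U_t=e^{tA}$ with $A$ bounded.
\item[(b)] Suppose that the $U_t$ are bounded on $\HH_S$ and depend smoothly on $t$ in operator norm. Then $k^\tau S$ is admissible, and it is reversible if all $U_t$ are invertible. If $\|\partial_t^jU_t\|\le Mb^j$ for $0\le j\le\lceil\tau\rceil$, with $b\ge1$, then $\|\KK\|\le CMb^\tau$, where $C$ depends only on $k^\tau$.
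\end{enumerate}
\end{theorem}

\begin{proof}
(a) The summation maps $\Sigma:\bigoplus_j\HH_{k_j}\otimes\HH_{S_j}\to\HH_K$ and $\sigma:\bigoplus_j\HH_{S_j}\to\HH_S$ are co-isometries. Let $\Lambda_t$ be the map between these direct sums that evaluates each temporal factor at $t$. It is onto because $k_j(t,t)>0$, and
\[
\|\Lambda_t-\Lambda_s\|\le\max_j\|k_j(\cdot,t)-k_j(\cdot,s)\|_{\HH_{k_j}}.
\]
The slice map $E_tf=f(\cdot,t)$ satisfies $E_t\Sigma=\sigma\Lambda_t$. Hence $E_t=\sigma\Lambda_t\Sigma^*$ maps $\HH_K$ onto $\HH_S$ and is norm continuous in $t$. By definition $U_tE_t=E_t\KK$, so
\[
U_t=E_t\KK E_t^*(E_tE_t^*)^{-1}
\]
is bounded and norm continuous. If $\KK$ is onto, so is $U_tE_t$, and hence so is $U_t$. For a steady flow, $U_t$ is a norm-continuous semigroup and therefore has a bounded generator.

(b) We have $\HH_{k^\tau S}=H^\tau(0,T;\HH_S)$, with equivalence constants independent of $S$, and $\KK$ acts by $f(t)\mapsto U_tf(t)$. This map has norm at most $M$ on $L^2$. By Leibniz's rule, it has norm at most $CMb^n$ on $H^n$ for $n=\lceil\tau\rceil$. Interpolation gives the bound. If the $U_t$ are invertible, the same argument applies to the smooth family $U_t^{-1}$.
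\end{proof}

\subsection{Rigidity for Time-Dependent Flows}

In this subsection $X$ is invariant and $K$ is admissible. Fix $\delta\in(0,T]$ such that $U_t$ is invertible on $\HH_S$ for $t\in[0,\delta]$. Such a $\delta$ exists because $U_0=I$. If $K$ is reversible we may take $\delta=T$, since invariance of $X$ makes each $U_t$ injective. Let $G$ be the group generated by the maps $\Phi_t|_X$, $0\le t\le\delta$.

\begin{theorem}[Rigidity]\label{thm:rigid}
\leavevmode
\begin{enumerate}
\item[(a)] If $S$ is universal, then $\Phi_t|_X=\id$ for all $t\in[0,T]$.
\item[(b)] If $G$ acts transitively on $X$, then $\dim\HH_S<\infty$.
\item[(c)] Let $v$ be smooth and $S$ separating. For every $G$-orbit $O\subset X$, the group $G_O=\{\phi|_O:\phi\in G\}$ is a Lie group acting continuously on $O$. It is isomorphic to $\R^n\times\mathsf C$, with $\mathsf C$ compact and connected.
\end{enumerate}
\end{theorem}

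\begin{proof}
Define a pseudometric on $X$ by
\[
\rho(x,y)=\sup\{|g(x)-g(y)|:g\in\HH_S,\ \|g\|_\infty\le1\}.
\]
It is $G$-invariant, because $U_\phi$ is a bijection of $\HH_S$ that preserves the supremum norm for each $\phi\in G$. Hence $D(\phi,\phi')=\sup_x\rho(\phi x,\phi'x)$ is a bi-invariant pseudometric on $G$.

\textbf{Step 1: passage to the supremum norm.} Let $\phi$ be a homeomorphism of $X$ with $\|U_\phi-I\|\le1/2$ on $\HH_S$. We claim that
\begin{equation}\label{eq:sup}
\sup_x\rho(\phi x,x)\le3\|U_\phi-I\|.
\end{equation}
The logarithmic series gives $U_\phi=e^B$ with $\beta:=\|B\|\le2\log2\,\|U_\phi-I\|\le\log2$. Fix $x\in X$, a unit vector $e\in\R^m$, and $g\in\HH_S$ with $\|g\|_\infty\le1$. The function $F(z)=\langle(e^{zB}g)(x),e\rangle$, defined by its power series, is entire of type at most $\beta$. For $n\in\mathbb Z$ and $r\in\R$,
\[
F(n+r)=\langle(e^{rB}g)(\phi^nx),e\rangle .
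\]
Thus $|F(n)|\le1$ and $M=\sup_\R|F|<\infty$. By (F1), $M\le1+\beta M/2$. Therefore $|F(1)-F(0)|\le\beta/(1-\beta/2)$, which gives \eqref{eq:sup}.

Applying \eqref{eq:sup} to $\Phi_t\circ\Phi_s^{-1}$, whose Koopman operator is $U_s^{-1}U_t$, shows that $t\mapsto\Phi_t$ is $D$-continuous on $[0,\delta]$. By bi-invariance, every \emph{word map}
\[
W:[0,\delta]^n\to G,\qquad W(\mathbf t)=\Phi_{t_1}^{\pm1}\circ\dots\circ\Phi_{t_n}^{\pm1},
\]
with a fixed choice of signs, is $D$-continuous. There are countably many word maps, and their images cover $G$.

\textbf{Step 2: automatic continuity.} Suppose that $G$ acts transitively by homeomorphisms on a locally compact Hausdorff space $Y$, and that all maps $\mathbf t\mapsto W(\mathbf t)y$ are continuous. Let $\varrho$ be a $G$-invariant pseudometric on $Y$ with $\varrho(\phi y,\phi'y)\le D(\phi,\phi')$. Then $\varrho$ is continuous.

Indeed, fix $y_0\in Y$. By Baire's theorem, one of the compact sets $W([0,\delta]^n)y_0$ has an interior point. The map from the cube onto this set is a quotient map, and it is also $\varrho$-continuous. Hence the identity $Y\to(Y,\varrho)$ is continuous at that interior point. By transitivity and invariance, it is continuous everywhere.

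\textbf{Step 3: parts (a) and (b).} If $S$ is universal, then $\rho(x,y)=2$ whenever $x\neq y$. The closed set $\{t\in[0,T]:\Phi_t|_X=\id\}$ contains $0$, and it is open by \eqref{eq:sup} and norm continuity. This proves (a).

For (b), Step 2 with $Y=X$ shows that the unit ball of $(\HH_S,\|\cdot\|_\infty)$ is equicontinuous. It is then totally bounded by the Arzel\`a--Ascoli theorem, so $\HH_S$ is finite-dimensional.

\textbf{Step 4: $G_O$ is a Lie group.} In (c), $\rho$ is a metric. Apply (F2) to $a_r=\Phi_{\delta\sin^2r}$, and give $O$ its manifold topology. The maps $(\mathbf t,y)\mapsto W(\mathbf t)y$ are continuous from $[0,\delta]^n\times O$ to $O$. By Step 2, $\rho$ is continuous on $O\times O$.

Let $\rho'(x,y)$ be the infimum of the $\rho$-diameters of the paths in $O$ from $x$ to $y$. This is a $G$-invariant metric, and it induces the topology of $O$. Indeed, continuity of $\rho$ gives $\rho'(x,y)\to0$ as $y\to x$. Conversely, a path leaving a closed coordinate ball centred at $x$ meets its boundary, where $\rho(x,\cdot)$ has a positive minimum.

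By (F3), the isometry group of $(O,\rho')$ is a Lie group. The word maps are continuous into it, so its subgroup $G_O$ is path connected. By (F4), $G_O$ is a connected Lie group, and the word maps are continuous for its Lie topology.

\textbf{Step 5: the structure of $G_O$.} The formula $D_O(\phi,\phi')=\sup_{y\in O}\rho(\phi y,\phi'y)$ defines a bi-invariant metric on $G_O$. It is continuous by Step 2, applied to the action of $G$ on $Y=G_O$ by left multiplication.

We may assume $\dim G_O>0$. Choose a closed ball $\mathcal B$ about $0$ in the Lie algebra on which $\exp$ is injective, and let $c=\min_{u\in\partial\mathcal B}D_O(\exp u,\id)>0$. The set
\[
\{u:\ D_O(\exp(ru),\id)<c\text{ for all }|r|\le1\}
\]
is an $\mathrm{Ad}$-invariant neighbourhood of $0$ contained in $\mathcal B$. Thus $\mathrm{Ad}(G_O)$ is a bounded group, so it preserves an inner product. Now (F5) applies.
\end{proof}

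\subsection{Kernels for Commuting Flows}

Commuting flows always admit a kernel, even when the fields $v_t$ span an infinite-dimensional space.

\begin{theorem}[Commuting Flows]\label{thm:comm}
Let $v$ be smooth and $X$ invariant. Suppose that $\Phi_s\circ\Phi_t=\Phi_t\circ\Phi_s$ on $X$ for all $s,t\in[0,T]$. Then there is a separating kernel $S$ such that $k^\tau S$ is reversible for every $\tau>1/2$.
\end{theorem}

\begin{proof}
After a cutoff away from $X$, we may assume that $v$ has compact support. For a bounded Lipschitz field $u$, write $\|u\|_1=\sup|u|+\Lip u$, and let $\exp(u)$ be its time-one map.

\textbf{Step 1: a Banach space of commuting fields.} Let $\mathcal A$ be the closure in $C(X,X)$ of the group generated by the maps $\Phi_t|_X$, $0\le t\le T$. It is a commutative semigroup. Let $\mathcal V$ be the set of bounded Lipschitz fields $u$ with $\exp(ru)|_X\in\mathcal A$ for all real $r$. This set is closed for $\|\cdot\|_1$.

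The following limits hold uniformly by Gr\"onwall's inequality, since each step has error $O(n^{-2})$:
\begin{align*}
\exp(rv_t)&=\lim_n\,(\Phi_{t+r/n}\circ\Phi_t^{-1})^n\qquad(0<t<T),\\
\exp(u+u')&=\lim_n\,(\exp(u/n)\circ\exp(u'/n))^n,\\
\Phi_t&=\lim_n\,\exp(\tfrac tnv_{(n-1)t/n})\circ\dots\circ\exp(\tfrac tnv_0).
\end{align*}
It follows that $\mathcal V$ is a Banach space containing every $v_t$, and that on $X$
\[
\exp(u+u')=\exp(u)\circ\exp(u')\quad(u,u'\in\mathcal V),\qquad
\Phi_t=\exp\Big(\int_0^tv_r\,dr\Big).
\]

\textbf{Step 2: coordinates.} Take $\chi$ from Lemma~\ref{lem:window} with $\eps=1$ and $V=0$. The probability density $q=|\chi|^2/\|\chi\|_{L^2}^2$ has a finite first moment, and $\operatorname{supp}\hat q\subset[-2,2]$. Let $\PP$ be the product measure on $\R^{\mathbb N}$ with marginal densities $q$. Put
\[
Q_M=\{\mathbf s:|s_n|\le Mn^2\text{ for all }n\ge1\},\qquad Q=\bigcup_MQ_M .
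\]
Markov's inequality gives $\PP(Q_M)\ge1-C/M$, so $\PP(Q)=1$. Fix $M_0$ with $\PP(Q_{M_0})>1/2$.

Expand the smooth curve $t\mapsto v_t\in\mathcal V$ as $v_t=\sum_{n\ge1}\gamma_n(t)z_n$, where $\gamma_n$ is the Chebyshev polynomial of degree $n-1$ on $[0,T]$. The norms $\|z_n\|_1$ decrease faster than any power of $n$. So do
\[
a_n=c\,(\|z_n\|_1+2^{-n})^{1/2}\quad\text{and}\quad\|u_n\|_1,\qquad\text{where }u_n=z_n/a_n .
\]
Choose $c$ so large that $2M_0\sum_nn^2\|u_n\|_1\le\log(3/2)$.

For $\mathbf s\in Q$ let $\Psi_{\mathbf s}=\exp(\sum_ns_nu_n)$. This defines an action of the additive group $Q$ on $X$, continuous on each compact set $Q_M\times X$. Since $\Lip(\exp(u)-\id)\le e^{\Lip u}-1$,
\begin{equation}\label{eq:half}
\Lip(\Psi_{\mathbf s}-\id)\le\tfrac12\qquad(\mathbf s\in Q_{2M_0}).
\end{equation}
Moreover, $\Phi_t=\Psi_{\mathbf b(t)}$ on $X$, where $b_n(t)=a_n\int_0^t\gamma_n$. For each $j$, the norms $\|\gamma_n\|_{C^j}$ grow polynomially in $n$, so $\sum_n\|b_n\|_{C^j}<\infty$.

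\textbf{Step 3: the kernel.} Define $F_x\in L^2(\PP;\mathcal E)$ and $S$ by
\[
F_x(\mathbf s)=\int\Gamma(\Psi_{\mathbf s+\boldsymbol\xi}x)\,d\PP(\boldsymbol\xi),\qquad S(x,y)=\langle F_x,F_y\rangle I_m .
\]
The map $x\mapsto F_x$ is continuous by dominated convergence. Replacing $x$ by $\exp(ru_n)x$ translates $F_x$ by $r$ in the variable $s_n$. As a function of $s_n$ alone, every linear combination of the $F_x$ has the form required in Lemma~\ref{lem:window}, with $\varphi=q$.

Square \eqref{eq:shift} and integrate over the other variables. This shows that $U_{\exp(ru_n)}$ is bounded on $\HH_S$, with
\[
\|U_{\exp(ru_n)}-I\|\le6|r|e^{3|r|}.
\]
Hence $U_{\exp(ru_n)}=e^{rA_n}$ for commuting operators $A_n$ with $\|A_n\|\le6$. Truncating $\mathbf b(t)$ and passing to the limit gives
\[
U_t=\exp\Big(\sum_nb_n(t)A_n\Big).
\]
This family is invertible and smooth in operator norm. By Theorem~\ref{thm:red}(b), $k^\tau S$ is reversible.

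\textbf{Step 4: separation of points.} Let $\nu_x$ be the law of $\Psi_{\boldsymbol\xi}x$ under $\PP$. If $\nu_x=\nu_z$, the compact sets $\{\Psi_{\boldsymbol\xi}x:\boldsymbol\xi\in Q_{M_0}\}$ and $\{\Psi_{\boldsymbol\xi}z:\boldsymbol\xi\in Q_{M_0}\}$ both have measure greater than $1/2$, so they meet. Thus
\begin{equation}\label{eq:meet}
\nu_x=\nu_z\quad\Longrightarrow\quad z=\Psi_{\mathbf s}x\text{ for some }\mathbf s\in Q_{2M_0}.
\end{equation}

Suppose that $F_x=F_y$. Since $F_x(\mathbf s)=\int\Gamma\,d(\Psi_{\mathbf s})_*\nu_x$ and $\Psi_{\mathbf s}$ is invertible, \eqref{eq:gauss} gives $\nu_x=\nu_y$. By \eqref{eq:meet}, $y=\phi x$ for a map $\phi$ of the form $\Psi_{\mathbf s}$. Commutativity gives $\phi_*\nu_x=\nu_{\phi x}=\nu_x$. Hence all the points $x_k=\phi^kx$ satisfy $\nu_{x_k}=\nu_x$.

By \eqref{eq:meet} again, $x_k=\Psi_{\mathbf s^k}x$ with $\mathbf s^k\in Q_{2M_0}$, and then $x_{k+1}=\Psi_{\mathbf s^k}y$. Now \eqref{eq:half} yields
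\[
\langle x_{k+1}-x_k,\,y-x\rangle\ge\tfrac12|y-x|^2\qquad(k\ge0).
\]
The sequence $(x_k)$ is bounded, so summing over $k$ gives $x=y$.
\end{proof}

\subsection{Classification of Planar Flows}

\begin{theorem}[Planar Classification]\label{thm:plane}
Let $d\le2$, let $v$ be smooth, and let $X$ be invariant. A reversible kernel with separating spatial kernel exists if and only if the maps $\Phi_t|_X$, $t\in[0,T]$, commute.

If an admissible kernel with separating spatial kernel exists, these maps commute for all sufficiently small times, and the Lie bracket $[v_0,\partial_tv|_{t=0}]$ vanishes on $X$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:comm}. For necessity, write $G_O\cong\R^n\times\mathsf C$ as in Theorem~\ref{thm:rigid}(c). The commutator subgroup $\mathsf C'$ is compact, connected and semisimple, so its fundamental group is finite. Each $\mathsf C'$-orbit is therefore a closed connected manifold with finite fundamental group, topologically embedded in $\R^2$. It cannot be a circle, and by invariance of domain it cannot have dimension two or more. So it is a point.

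Thus $\mathsf C'$ is trivial and $G_O$ is abelian. As $O$ was arbitrary, $G$ is abelian. For a reversible kernel we may take $\delta=T$, which proves the equivalence.

In general, Step 1 of the preceding proof, applied on $[0,\delta]$, shows that the flows of $v_0$ and $v_t$ commute on $X$ for $t\le\delta$. Hence $[v_0,v_t]=0$ on $X$, and we differentiate at $t=0$.
\end{proof}

\subsection*{Novelty and Interpretation}

The criteria of \cite{Colbrook} test a given map on a given space. Theorem~\ref{thm:plane} decides whether any suitable space exists. Its restriction to $d\le2$ is necessary, since noncommuting rotations of a ball in $\R^3$ preserve the separating space of linear functions.

The closest dynamical result we know is due to Katayama and Susuki \cite{KS}: a smooth finite-dimensional Koopman bilinear embedding forces the vector fields to generate a finite-dimensional Lie algebra. Theorem~\ref{thm:rigid} allows infinitely many observables that are merely continuous. On compact invariant sets it still gives finite dimension on each orbit, and it identifies the groups. Theorem~\ref{thm:comm} shows that finite dimension can fail globally.

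Part (a) of Theorem~\ref{thm:rigid} is close in spirit to the spectral rigidity of Banach algebra automorphisms \cite{KSch}. Part (c) has antecedents in Singer's work on norm-continuous unitary representations \cite{Singer} and Omori's on Banach--Lie group actions \cite{Omori}. There the Lie structure is a hypothesis, whereas here it is a conclusion.

\section{Sharp Results for Steady Flows}\label{sec:steady}

In this section $v$ is steady and Lipschitz, and $X$ need only be forward invariant. By Theorem~\ref{thm:red}, $S$ is the spatial kernel of an admissible kernel exactly when $U_t=e^{tA}$ on $\HH_S$ with $A$ bounded. We then call $S$ itself \emph{admissible}. In that case every $k^\tau S$ is admissible.

\subsection{Band-Limited Observables and the Filtered Kernel}

Let $S$ be admissible, $g\in\HH_S$ and $x\in X_\infty$. Then
\begin{equation}\label{eq:entire}
g(\Phi_tx)=(e^{tA}g)(x)\qquad\text{for all }t\in\R.
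\end{equation}
For $t<0$, this follows by evaluating $g=U_{-t}e^{tA}g$ at $\Phi_tx\in X$. So each component of $t\mapsto g(\Phi_tx)$ is bounded on $\R$ and extends to an entire function of type at most $\|A\|$.

To construct admissible kernels, fix $B\ge0$, $\eps>0$, and a window $\chi$ from Lemma~\ref{lem:window}. Put
\[
\psi(t)=|\chi(t)|^2\,\frac{\sin((B+3\eps)t)}{\pi t}.
\]
Since $|\chi|^2$ is the characteristic function of a probability measure on $[-2\eps,2\eps]$, we have $\hat\psi=1$ on $(-B-\eps,B+\eps)$ and $\operatorname{supp}\hat\psi\subset[-B-5\eps,B+5\eps]$. The \emph{filtered kernel} is $S(x,y)=\langle F_x,F_y\rangle I_m$, where
\[
F_x(s)=\int_\R\psi(t)\,\Gamma(\Phi_{s+t}x)\,dt,\qquad F_x\in L^2(\R,|\chi|^2ds;\mathcal E).
\]

\begin{lemma}[Filtered Kernel]\label{lem:filter}
The filtered kernel is admissible, with $\|A\|\le B+9\eps$ and $\|U_t\|\le e^{3\eps t}$. If a finite signed measure $\mu$ on $X$ annihilates the components of all functions in $\HH_S$, then every bounded Borel function $h:\R^d\to\mathbb C$ satisfies
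\begin{equation}\label{eq:ann}
\int_X\int_\R\psi(t)\,h(\Phi_tx)\,dt\,d\mu(x)=0.
\end{equation}
\end{lemma}

\begin{proof}
The map $x\mapsto F_x$ is continuous by dominated convergence, and $F_{\Phi_rx}=F_x(\cdot+r)$. Applying \eqref{eq:shift}, with $b=B+5\eps$, to linear combinations of the $F_x$ proves the first assertion.

For the second, $\int F_x\,d\mu(x)$ vanishes in $L^2(|\chi|^2ds;\mathcal E)$. It is a continuous function of $s$, so it vanishes at $s=0$. This says that $\int\Gamma\,d\nu=0$, where $\nu$ is the image of $\psi(t)\,dt\,d\mu(x)$ under $(t,x)\mapsto\Phi_tx$. By \eqref{eq:gauss}, $\nu=0$.
\end{proof}

\subsection{The Exact Cost of Interpolation}

\begin{theorem}[Optimal Bandwidth]\label{thm:interp}
Let $N\ge2$. With both infima taken over all admissible $N$-interpolating kernels $S$,
\[
\inf_S\|A\|=\frac{2\pi}{p_*}\Big\lfloor\frac N2\Big\rfloor,\qquad
\inf_S\|\KK\|_{\mathcal L(\HH_{k^\tau S})}\asymp\Big(1+\frac N{p_*}\Big)^{\tau}.
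\]
The implied constants depend only on $k^\tau$ and $T$. A strictly positive definite admissible kernel $S$ exists if and only if $X$ contains no periodic orbit.
\end{theorem}

\begin{proof}
Write $M=\lfloor N/2\rfloor$.

\textbf{Lower bounds.} Let $x\in X$ have least period $p$. For $n\in\mathbb Z$ put $\xi_n=2\pi n/p$ and
\[
\ell_n(g)=\int_0^pg(\Phi_tx)e^{-i\xi_nt}\,dt .
\]
Suppose that $\ell_n=0$ on $\HH_S$ for all $|n|\ge M$. Then the restriction of $\HH_S$ to the orbit has dimension at most $m(2M-1)<mN$, which contradicts $N$-interpolation. So some component $\ell$ of some $\ell_n$ with $|n|\ge M$ is nonzero.

We have $\ell U_t=e^{i\xi_nt}\ell$. Hence $\ell A=i\xi_n\ell$, and $\|A\|\ge|\xi_n|\ge2\pi M/p$. Next take $f(y,t)=g(y)$ and apply $\ell$ to the slices of $\KK f$. This gives
\[
|\ell(g)|\,\|e^{i\xi_nt}\|_{H^\tau(0,T)}\le C\|\ell\|\,\|\KK\|\,\|g\|_{\HH_S}.
\]
Taking the supremum over $g$ yields $\|\KK\|\ge c(1+|\xi_n|)^\tau$. Now let $p$ approach $p_*$. If $p_*=\infty$, we need only $\|\KK\|\ge1$, which follows from $E_0\KK=E_0\ne0$.

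\textbf{Upper bounds.} Take the filtered kernel with $B=2\pi M/p_*$. Suppose that a measure $\mu$ carried by at most $N$ points satisfies \eqref{eq:ann}. We show that $\mu=0$, which proves $N$-interpolation.

Consider one complete orbit $\{\Phi_tx:t\in\R\}\subset\R^d$, on which $\mu$ has masses $c_j$ at distinct points $\Phi_{t_j}x$. Define $h(\Phi_tx)=e^{-i\xi t}$ on this orbit and $h=0$ elsewhere. Whenever $h$ is well defined it is a Borel function, and \eqref{eq:ann} gives
\[
\hat\psi(\xi)\sum_jc_je^{-i\xi t_j}=0 .
\]
There are three cases.
\begin{itemize}
\item At an equilibrium we take $\xi=0$, and the single mass vanishes.
\item On an injective orbit every $\xi$ is allowed. The exponential sum vanishes near $\xi=0$, so all $c_j$ vanish.
\item On an orbit of least period $p\ge p_*$ we take $\xi=2\pi n/p$ with $|n|\le M$. Then $\hat\psi(\xi)=1$, and we obtain $2M+1\ge N$ consecutive equations of a Vandermonde system. Again all $c_j$ vanish.
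\end{itemize}
Letting $\eps\to0$ gives the first infimum. For $\eps=1$ we have $\|\partial_t^jU_t\|\le e^{3T}(B+9)^j$, and Theorem~\ref{thm:red}(b) gives the second.

If $p_*=\infty$, the third case does not occur, so one kernel works for every $N$. If $p_*<\infty$, the lower bound on $\|A\|$ tends to infinity with $N$, so no admissible kernel is strictly positive definite.
\end{proof}

\subsection{Universality}

\begin{theorem}[Universal Kernels]\label{thm:univ}
A universal admissible kernel $S$ exists if and only if $v=0$ on $X_\infty$. In that case every filtered kernel is universal.
\end{theorem}

\begin{proof}
Let $S$ be universal and admissible, and let $x\in X_\infty$. By \eqref{eq:entire} and (F1),
\[
|g(\Phi_tx)-g(x)|\le|t|\,\|A\|\,\|g\|_\infty\qquad(g\in\HH_S).
\]
By density this holds for all continuous $g$. Hence $\Phi_tx=x$ whenever $|t|\,\|A\|<2$, so $v(x)=0$.

Conversely, suppose that $v=0$ on $X_\infty$. By the Hahn--Banach theorem, it suffices to show that \eqref{eq:ann} forces $\mu=0$. Taking $h$ supported in $X_\infty$ gives $\mu|_{X_\infty}=0$.

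On the invariant Borel set $Y=\big(\bigcup_{t\in\R}\Phi_t(X)\big)\setminus X_\infty$ define
\[
a(y)=\max\{t:y\in\Phi_t(X)\},\qquad \Pi(y)=\Phi_{-a(y)}y .
\]
The maximum exists because the set of such $t$ is closed, nonempty and bounded above. Both maps are Borel, since $\{a\ge t\}=Y\cap\Phi_t(X)$. They satisfy $a(\Phi_ty)=a(y)+t$ and $\Pi(\Phi_ty)=\Pi(y)$, and $a\ge0$ on $X\setminus X_\infty$.

For a Borel set $Z\subset\R^d$, let $\mu_Z$ be the image under $a$ of the restriction of $\mu$ to $\Pi^{-1}(Z)$. Use \eqref{eq:ann} with $h=\mathbf 1_Z(\Pi)e^{-i\xi a}$ on $Y$ and $h=0$ elsewhere. We obtain $\hat\psi\,\hat\mu_Z=0$, so $\hat\mu_Z$ vanishes on an interval.

Since $\mu_Z$ is carried by $[0,\infty)$, its transform is holomorphic in the lower half-plane and continuous up to $\R$. Schwarz reflection gives $\mu_Z=0$. As $Z$ was arbitrary, the image of $\mu$ under $(\Pi,a)$ is zero. Finally $y=\Phi_{a(y)}\Pi(y)$, so $\mu=0$.
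\end{proof}

\subsection{The Regularity Threshold}

Let $\theta$ be concave, nondecreasing and unbounded on $[0,\infty)$, with $0\le\theta(s)\le s$. Put
\[
\omega_\theta(r)=\exp\big(-\theta(\log^+(1/r))\big).
\]
We say that $S$ has \emph{modulus} $\omega_\theta$ if $|g(x)-g(y)|\le C\|g\|_{\HH_S}\,\omega_\theta(|x-y|)$ for all $g\in\HH_S$ and $x,y\in X$. The choice $\theta(s)=\alpha s$ gives H\"older continuity with exponent $\alpha\in(0,1]$.

Two distinct points $x,y$ are \emph{exponentially asymptotic} if, for some $\lambda>0$, we have $|\Phi_tx-\Phi_ty|=O(e^{-\lambda|t|})$ as $t\to+\infty$ or as $t\to-\infty$.

\begin{theorem}[Sharp Modulus of Continuity]\label{thm:reg}
\leavevmode
\begin{enumerate}
\item[(a)] Let $w\ge0$ be nondecreasing, with $|\Phi_tx-\Phi_ty|\le e^{w(|t|)}|x-y|$ for $x,y\in X$ and $t\in\R$. If $\int_1^\infty\theta(w(t))t^{-2}dt<\infty$, the kernels constructed in Theorems~\ref{thm:interp} and~\ref{thm:univ} can be chosen with modulus $\omega_\theta$.
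\item[(b)] Let $S$ be admissible with modulus $\omega_\theta$. If $\HH_S$ separates two points $x,y\in X_\infty$, then
\[
\int_\R\theta\Big(\log^+\frac1{|\Phi_tx-\Phi_ty|}\Big)\frac{dt}{1+t^2}<\infty .
\]
\item[(c)] Suppose that $X_\infty$ contains an exponentially asymptotic pair. A separating admissible kernel with modulus $\omega_\theta$ exists if and only if
\[
\int_1^\infty\frac{\theta(s)}{s^2}\,ds<\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $\theta$ is subadditive, $\omega_\theta(e^ur)\le e^{\theta(u)}\omega_\theta(r)$ for $u\ge0$. Since $\theta(s)\le s$, we have $\|\Gamma(x)-\Gamma(y)\|\le2\omega_\theta(|x-y|)$.

Choose the window for $V(s)=\theta(w(2s))$. We have $\theta(w(|s+t|))\le V(|s|)+V(|t|)$, so
\[
\|F_x(s)-F_y(s)\|\le2\,\omega_\theta(|x-y|)\,e^{V(|s|)}\int_\R|\psi(t)|e^{V(|t|)}dt .
\]
The integral is finite because $|\psi|\le C|\chi|$. Also $|\chi(s)|e^{V(|s|)}$ is square integrable. Hence $\|F_x-F_y\|_\chi\le C\omega_\theta(|x-y|)$. The proofs of the two theorems apply to any window.

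(b) Choose a scalar component $g$ of a function in $\HH_S$ with $g(x)\ne g(y)$. By \eqref{eq:entire}, $F(t)=g(\Phi_tx)-g(\Phi_ty)$ extends to an entire function of exponential type that is bounded on $\R$, and $F(0)\ne0$. Moreover $|F(t)|\le C\omega_\theta(|\Phi_tx-\Phi_ty|)$. Now apply the second part of (F1).

(c) Sufficiency follows from (a) with $w(t)=Lt$ and Theorem~\ref{thm:interp} with $N=2$. For necessity, apply (b) to the exponentially asymptotic pair. It gives $\int_1^\infty\theta(\lambda t/2)t^{-2}dt<\infty$, and a change of variables completes the proof.
\end{proof}

\subsection*{Novelty and Interpretation}

Band-limited signals are an established tool for embedding flows in shifts on function spaces; see Gutman and Jin \cite{GJ1,GJ2} and Jin, Qiao and Tu \cite{JQT}. Periodic orbits appear as an obstruction in \cite{GJ2}. Theorem~\ref{thm:interp} supplies a Hilbert norm for which the generator has optimal size, and it treats interpolation at any number of points. The integral in Theorem~\ref{thm:reg} is the classical non-quasianalyticity condition \cite{Ingham,Domar}. What is new is its role as the exact threshold for spatial regularity.

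Bevanda et al.\ \cite{Bevanda} also integrate a base kernel along trajectories, and they obtain universality on non-recurrent domains over a finite horizon. Theorem~\ref{thm:univ} gives a necessary and sufficient condition on every compact forward-invariant set, with invariance for all positive times.

\section{Examples}\label{sec:ex}

\subsection{Example 1: A Scalar Equation}

\paragraph{Setup.} Take $\dot x=\sin(2\pi x)$ on $X=[0,1]$, the test system of \cite{W}. There are no periodic orbits, and every trajectory in $(0,1)$ converges exponentially to $1/2$.

\paragraph{Conclusion.} By Theorem~\ref{thm:reg}(b), every admissible H\"older kernel $S$ is constant. This covers all $S$ with $\HH_S\subset H^s(0,1;\R^m)$ for some $s>1/2$. Strictly positive definite admissible kernels nevertheless exist. For
\[
\theta(s)=\int_0^s(\log(e+u))^{-\kappa}\,du\ \sim\ \frac{s}{(\log s)^\kappa},\qquad\kappa>0,
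\]
they can have modulus $\omega_\theta$ exactly when $\kappa>1$. None is universal. On $X=[1/4,3/4]$, by contrast, $X_\infty=\{1/2\}$ and universal admissible kernels exist.

\subsection{Example 2: An Unsteady Vortex}

\paragraph{Setup.} Let $X$ be the closed unit disc and $x^\perp=(-x_2,x_1)$. Near $X$ consider the fields $a(|x|^2,t)x^\perp$, with $a$ smooth, and $x^\perp+\eps t(1-|x|^2)(1,0)$.

\paragraph{Conclusion.} The flow maps of the first field commute, so it has a reversible kernel with separating $S$. For the second field, $[v_0,\partial_tv]$ is nonzero at the origin when $\eps\ne0$. It has no admissible kernel with separating $S$, however small $\eps$ and $T$ are.

\subsection{Example 3: Geodesic and Horocycle Flows}

\paragraph{Setup.} Let $X$ be the unit tangent bundle of a closed hyperbolic surface, smoothly embedded in $\R^d$. Horocycles are dense in $X$ \cite{Hedlund} and form the strong stable manifolds of the geodesic flow. The time-$t$ horocycle map has Lipschitz constant $O(1+t^2)$.

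\paragraph{Conclusion.} For the geodesic flow, every admissible H\"older kernel $S$ is constant, and $p_*$ is the length of the shortest closed geodesic. The horocycle flow has strictly positive definite admissible kernels with Lipschitz modulus and arbitrarily small $\|A\|$.

\section{Applications}\label{sec:appl}

\subsection{Empirical Koopman Operators}

Let $K$ be finitely separable. Let $Z_N\subset\Omega$ be finite sets with invertible Gram matrices and with fill distance tending to zero. Let $P_N$ be kernel interpolation on $Z_N$. It is defined for every function on $\Omega$, and on $\HH_K$ it is an orthogonal projection. Thus the empirical operator $\KK_N=P_N\KK P_N$ of \cite[Section 4]{W} makes sense without admissibility.

\begin{theorem}[Divergence]\label{thm:div}
If $K$ is not admissible, then $\|\KK_N\|_{\mathcal L(\HH_K)}\to\infty$. In particular, this holds whenever $X$ is invariant, the flow on $X$ is nontrivial, and $S$ is universal.
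\end{theorem}

\begin{proof}
Suppose that $\|\KK_N\|$ is bounded along a subsequence, and let $f\in\HH_K$. Along a further subsequence, $\KK_Nf$ converges weakly to some $h\in\HH_K$.

Given $z\in\Omega$, choose $z_N\in Z_N$ with $z_N\to z$. The kernel sections at $z_N$ converge in norm to those at $z$. Hence $(\KK_Nf)(z_N)\to h(z)$. For the same reason $P_Nf\to f$ in norm, and therefore uniformly. It follows that
\[
(\KK_Nf)(z_N)=(\KK P_Nf)(z_N)\longrightarrow(\KK f)(z).
\]
Thus $\KK f=h\in\HH_K$, and $K$ is admissible. The last assertion follows from Theorem~\ref{thm:rigid}(a).
\end{proof}

This applies to products of Gaussian, Mat\'ern or Wendland kernels in space and time, and to their finite sums. The obstruction concerns the space-time operator \eqref{eq:K}, not the Koopman operator of one fixed time step. For smooth flows it can be avoided with a nonseparable Mat\'ern kernel on $\Omega$, since $(x,t)\mapsto(\Phi_tx,t)$ is a smooth change of variables.

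\subsection{Exact Linear Models}

\begin{itemize}
\item \textbf{Linearization in Hilbert space.} Kvalheim and Arathoon \cite{KA} showed that a flow on a compact invariant set embeds in a finite-dimensional linear flow only if it comes from a torus action. In Hilbert space, Theorem~\ref{thm:interp} with $m=1$ and $N=2$ removes this restriction while keeping the generator bounded. For every steady $L$-Lipschitz flow and every $\eps>0$, it gives a topological embedding $x\mapsto S(\cdot,x)$ of $X$ into a linear system $\dot z=A^*z$ with
\[
\|A\|\le2\pi/p_*+\eps\le L+\eps.
\]
\item \textbf{Identification from samples.} The sampling theory of Zeng et al.\ \cite{Zeng} assumes an invariant space of observables on which the generator is bounded. Theorem~\ref{thm:reg} limits this assumption on compact invariant sets. An RKHS of H\"older observables with bounded generator cannot distinguish exponentially asymptotic states. If the Lipschitz constants of the flow maps grow polynomially, a separating RKHS of Lipschitz observables with bounded generator does exist.
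\end{itemize}

\section{Conclusion}\label{sec:concl}

A finitely separable kernel is compatible with the space-time Koopman operator only if the spatial Koopman operators vary continuously in norm. This has three main consequences:
\begin{enumerate}
\item For smooth time-dependent planar flows, reversible kernels that separate points exist exactly when the flow maps commute.
\item For steady flows, the periods determine the cost of interpolation, and the largest invariant set decides universality.
\item When that set contains an exponentially asymptotic pair, a logarithmic integral decides which moduli of continuity are possible.
\end{enumerate}

\subsection{Future Directions}

\begin{itemize}
\item \textbf{Higher dimensions.} For time-dependent flows with $d\ge3$, Theorem~\ref{thm:rigid} gives a necessary condition and Theorem~\ref{thm:comm} a sufficient one. We have not obtained a full classification.
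\item \textbf{Automatic reversibility.} Without reversibility, we prove commutation in the plane only on an initial time interval. We do not know whether it must hold on all of $[0,T]$.
\end{itemize}

\end{document}
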